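# High-Dimensional $k$-Means with Random Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an optimal $k$-means codebook can gain over a random one in high dimension. We prove that Zador's random coding bound on the high-resolution quantization constant is tight to a relative error of $n^{-2.1}$ in dimension $n$, where the known bounds left a gap of order $1/n$. As a consequence, the simplex lower bound conjectured by Conway and Sloane in 1985 holds in all sufficiently large dimensions. For Gaussian data at any fixed rate, we also determine the optimal $k$-means risk, a quantity of order $n$, up to an additive $o(1)$. The main tool is a covering inequality: no arrangement of equal high-dimensional balls covers appreciably more space than a Poisson arrangement of the same density.

## 1 Introduction

As models and embedding collections grow, more of their storage and communication relies on vector quantization. The underlying learning problem is $k$-means: choose $k$ codewords so that a random point is close to one of them in mean square. The optimal risk is unknown even for uniform or Gaussian data, except in special cases.

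Two classical arguments bracket it. Drawing the codewords at random gives an upper bound, and pretending that every cell is a ball gives a lower bound [22]. In high dimension the two differ by a factor $e^{1-\gamma}\approx1.53$ in the number of codewords, where $\gamma$ is Euler's constant. Conway and Sloane [4] conjectured a stronger lower bound, based on the regular simplex. It has been the usual benchmark for new quantizers ever since [1]. To our knowledge it was proved only in dimensions one and two.

In this paper we show that the random coding bound is the sharp one. Our estimate is precise enough to prove the Conway–Sloane conjecture in all sufficiently large dimensions, with no lattice or symmetry assumption on the codebook. We also give the corresponding result for Gaussian data with a fixed number of bits per coordinate.

Section 2 states the problem and recalls what is known. Section 3 describes the smoothing argument behind the results of Section 4, and Section 5 draws consequences for codebook design. All proofs are in the appendices.

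## 2 Problem Statement and Previous Work

Let $X$ have density $\rho$ on $\mathbb R^n$. The risk of a codebook $C$ and the optimal $k$-means risk are
$$\mathcal E(C)=\mathbb E\min_{c\in C}|X-c|^2,\qquad \mathcal E_k(\rho)=\inf_{|C|\le k}\mathcal E(C).$$
We write $V_n$ for the volume of the unit ball and $G$ for a standard Gaussian vector. The standard normal density, distribution function and tail are $\varphi,\Phi,\bar\Phi$.

**High-Resolution Quantization.** If $X$ has a finite moment of order greater than two, Zador's theorem [22, 3, 8] gives
$$\lim_{k\to\infty}k^{2/n}\mathcal E_k(\rho)=Q_n\,\|\rho\|_{n/(n+2)}.\tag{1}$$
The constant $Q_n$ does not depend on $\rho$. It is known for $n=1$ and $n=2$ [6]. In general [22],
$$Q_n^{\rm sph}:=\frac{n}{n+2}V_n^{-2/n}\ \le\ Q_n\ \le\ \Gamma\Big(1+\frac2n\Big)V_n^{-2/n}=:Q_n^{\rm rand}.\tag{2}$$

### 2.1 The Simplex Bound

Let $\Delta$ be a regular $n$-simplex and let $\omega$ be the fraction of the full solid angle that it occupies at a vertex. With a codeword at each vertex, $\Delta$ holds $(n+1)\omega$ codewords. If such simplices tiled space, the quantization constant of their vertices would be
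$$Q_n^{\rm simp}=\Big(\frac{(n+1)\omega}{\operatorname{vol}\Delta}\Big)^{2/n}\frac1{\operatorname{vol}\Delta}\int_\Delta\min_{v\text{ vertex}}|x-v|^2\,dx.\tag{3}$$

**Conjecture (Conway and Sloane [4]).** $Q_n\ge Q_n^{\rm simp}$.

Their formula is (3) divided by $n$ and written with Schläfli's function. It is the analogue for quantization of the simplex bounds for packing [17] and covering [5].

**Previous Work on Optimal Quantizers.** The best known lattice quantizers are surveyed in [1]. Ordentlich [14] showed that lattices come within a factor $1+O(1/n)$ of the sphere bound. At fixed rate, the correction of order $\log n$ to Shannon's distortion is studied in [23, 21], and finite-length bounds are given in [9]. We know of no earlier determination of the constant term for the Gaussian.

For small Gaussian codebooks, Gou and Long [7] settled $k=3$. Mulgund's resolution of the weak simplex conjecture [12] covers up to $n+1$ codewords of equal norm. Pronzato and Zhigljavsky [16] study the best law for the norms within the class of random codebooks. Our lower bounds apply to all codebooks.

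## 3 A Smoothing Approach to Vector Quantization

**Partial Coverings.** The risk is an integral, over $r$, of the probability of being farther than $r$ from the codebook. We therefore study the space left uncovered by equal balls.

**Definition 1.** A *periodic arrangement* is a family of equal balls whose centers $(c_i)$ form a finite union of cosets of a full-rank lattice, with repetitions allowed. We write $\langle\cdot\rangle$ for the average over a period cell. The *density* $\lambda$ is the average number of balls containing a point. The *uncovered fraction* $U$ is the proportion of space in no ball.

Poisson centers leave uncovered a fraction $e^{-\lambda}$, which gives $Q_n^{\rm rand}$. The union bound $U\ge1-\lambda$ gives $Q_n^{\rm sph}$.

**Smoothing the Balls.** Rescale so that the balls are translates of $B=\{|z|^2\le n\}$, and set
$$f_t(z)=\mathbb P\big(z+\sqrt{t/n}\,G\in B\big),\qquad \Psi_t(x)=\prod_i\big(1-f_t(x-c_i)\big).$$
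Then $\langle\Psi_0\rangle=U$. For large $t$ each factor is close to one, and Jensen's inequality bounds $\langle\Psi_t\rangle$ below by essentially $e^{-\lambda}$. In between, $\langle\Psi_t\rangle$ decreases at a rate equal to a weighted sum of the inner products $(x-c_i)\cdot(x-c_j)$ over pairs of centers.

Pairs with a large positive inner product only help, and pairs with a large negative one are rare. The remaining, nearly orthogonal, pairs are handled in two steps:

1. At large times, their contribution is small compared with the loss in coverage already caused by uneven placement of the centers.
2. Their contribution varies slowly with $t$, so this estimate can be extrapolated back to small times.

**Remark 1 (Related approaches).** The pair formula for the derivative is of the type used in Gaussian comparison inequalities [15, 18]. The rarity of negative inner products and the hierarchy of pair identities parallel Talagrand's positivity principle [19] and stochastic stability [2] in spin glasses. The loss of correlations in high-dimensional point configurations was proposed as a principle in [20]. Our fixed-rate result uses a Gaussian product inequality and a tilting argument from [12], which build on [13, 11].

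## 4 Quantization Error Analysis

The following theorem says that Poisson coverage cannot be appreciably improved.

**Theorem 1.** *There is $n_0$ such that, for $n\ge n_0$, every periodic arrangement in $\mathbb R^n$ satisfies*
$$U\ge e^{-\lambda}-n^{-10/9}.$$

Integrating over the radius gives our main result.

**Theorem 2.** *For all sufficiently large $n$,*
$$Q_n^{\rm simp}\ <\ (1-n^{-2.1})\,Q_n^{\rm rand}\ \le\ Q_n\ \le\ Q_n^{\rm rand}.$$
*In particular, the Conway–Sloane conjecture holds in these dimensions. Moreover, for the uniform distribution on $[0,1]^n$, the bound $\mathcal E_k\ge(1-n^{-2.1})Q_n^{\rm rand}k^{-2/n}$ holds for every $k$.*

| $Q$ | Role | $\log(V_n^{2/n}Q)$ |
|---|---|---|
| $Q_n^{\rm sph}$ | classical lower bound | $-2/n+O(n^{-2})$ |
| $Q_n^{\rm simp}$ | conjectured lower bound | $-2\gamma/n-2\log^2n/n^2+O(n^{-2}\log n)$ |
| $Q_n$ | true value | $-2\gamma/n+\pi^2/(3n^2)+O(n^{-2.1})$ |
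| $Q_n^{\rm rand}$ | classical upper bound | $-2\gamma/n+\pi^2/(3n^2)+O(n^{-3})$ |

*Table 1: The quantization constant and its bounds.*

By (1), Theorem 2 applies to every density as $k\to\infty$. For the Gaussian we can also let $k$ and $n$ grow together. Put $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\log x$ for $x\ge1$.

**Theorem 3.** *Fix $R>0$ and $\delta\in\mathbb R$. Let $D=e^{-2R}$ and $k=e^{nR+\delta+o(1)}$. As $n\to\infty$,*
$$\mathcal E_k\big(N(0,I_n)\big)=D\Big[n+\log\big(2\pi nD(1-D)\big)-2\delta-2\gamma+\psi\Big(\frac{1-D}{2D}\Big)\Big]+o(1).$$
*This value is attained in expectation, up to $o(1)$, by independent and identically distributed codewords.*

**Remark 2.** Table 1 shows why Theorem 1 needs its precision. An error $o(1)$ would identify the $1/n$ term. To pass the simplex bound, the error must fall below $\log^2n/n$ after integration over the radius.

**Remark 3.** We have not computed the dimension from which Theorem 2 holds, and our proof would give a very large one. Our results do not decide the conjecture in small dimensions such as $3$, $8$ or $24$.

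## 5 Consequences for Codebook Design

**Gaussian Codebooks.** The codewords in Theorem 3 have uniform directions and norms $\sqrt{n(1-D)}+v$, where $v$ is normal with mean zero and variance $\max\{0,(1-3D)/2\}$. A single sphere therefore suffices up to $\frac12\log_23\approx0.79$ bits per coordinate. Above this rate, Appendix C shows that every codebook on one centered sphere loses at least $D(x-1-\log x)-o(1)$, where $x=(1-D)/(2D)$.

**Comparison of Codebook Sizes.** At high resolution the risk scales as $k^{-2/n}$. The bounds (2) left open that training could save about a third of the codewords. By Theorem 2 it saves a fraction $O(n^{-1.1})$. For Gaussian data at fixed rate, Theorem 3 shows that it saves a fraction $o(1)$.

## Appendix A. Proof of Theorem 1

Put $\ell=\log n$. We may assume $\lambda\le2\ell$, since otherwise the claim is trivial. Set
$$t_0=n^{-4},\qquad T=\ell^3,\qquad\varepsilon=n^{-1/4},\qquad\theta=\ell^2/\varepsilon.$$
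Throughout, $t\in[t_0,4\theta]$, $\tau=\tau(t)=\min(t,1)$ and $\sigma^2=t/n$.

We write $a\lesssim b$, or $a\le\tilde O(b)$, if $a\le\ell^Cb$ for an absolute constant $C$. A quantity is *negligible* if it is smaller than every power of $1/n$, uniformly in $t$ and in the arrangement. Negligible errors are only ever multiplied by powers of $n$, and from Section A.3 on we omit them.

We regard $f=f_t$ also as a function of $y=(|z|^2-n)/2$. Primes denote derivatives in $y$, and dots denote derivatives in $t$. Let $z_i=x-c_i$, with corresponding $y_i$ and $f_i$, and let $N=\sum_if_i$. For every $h\ge0$,
$$\Big\langle\sum_ih(z_i)\Big\rangle=\frac{\lambda}{\operatorname{vol}B}\int h.\tag{4}$$
In particular $\langle N\rangle=\lambda$. For an unordered pair $e=\{i,j\}$ of distinct indices, define
$$q_e=1-\frac{|c_i-c_j|^2}{2n},\qquad\kappa_e=\frac{z_i\cdot z_j}{n}=q_e+\frac{y_i+y_j}n,\qquad p_e=|q_e|+n^{-1/2}.$$
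The pair is *close* if $q_e>\varepsilon$, *neutral* if $|q_e|\le\varepsilon$, and *far* if $q_e<-\varepsilon$. These classes do not depend on $x$ or $t$.

A vector $z$, or the corresponding center, is *active* if $|y-t/2|\le\ell\sqrt t$. Active centers have $|y|\le3\theta$, so an active pair has $|\kappa_e-q_e|\le n^{-1/2}$.

### A.1 The Smoothed Ball

**Lemma 1.** *Let $g=\sum_{r=1}^4|\nabla^rf|$ and $1\le r\le4$.*

*(a) At active points, $|f^{(r)}|\lesssim\tau^{-(r-1)/2}|f'|$ and $0<-f'\lesssim\tau^{-1/2}f(1-f)$.*

*(b) At active points with $t\ge T$, we have $f\le e^{-t/3}$ and $f^{(r)}=(-1)^r(1+o(1))f$.*

*(c) For fixed $s\ge1$, $\int g^sf^{1-s}\le n^{O(1)}\operatorname{vol}B$. The integral of $g/\operatorname{vol}B$ over inactive points is negligible. For $t\ge T$, so is that of $f/\operatorname{vol}B$.*

*(d) For $t\le1$, $\int|f-1_B|\le4\sqrt t\operatorname{vol}B$.*

*Proof.* Let $\chi$ be chi-squared with $n-1$ degrees of freedom and put $w=\sqrt{(n-\sigma^2\chi)_+}$. Then
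$$f=\mathbb E\Big[\bar\Phi\Big(\frac{|z|-w}\sigma\Big)-\bar\Phi\Big(\frac{|z|+w}\sigma\Big)\Big].$$
At an active point, $\zeta=(y+t/2)/\sqrt t$ satisfies $|\zeta-\sqrt t|\le\ell$. On the event $|\chi-n|\le n^{2/3}$,
$$\frac{|z|-w}\sigma=\frac{2y+t\chi/n}{\sigma(|z|+w)}=\zeta\big(1+O(\theta/n)\big)+O(\sqrt t\,n^{-1/3})=\zeta+o\Big(\frac1{1+|\zeta|}\Big).$$
The complementary event and the second term contribute at most $e^{-cn^{1/3}}$, also after differentiation, whereas $\varphi(\zeta)\ge e^{-O(\theta)}$. Hence $f\sim\bar\Phi(\zeta)$ and $1-f\sim\Phi(\zeta)$. Since $\partial_y=|z|^{-1}\partial_{|z|}$,
$$f^{(r)}=(-1)^rt^{-r/2}\varphi(\zeta)\big[\mathrm{He}_{r-1}(\zeta)+o\big((1+|\zeta|)^{r-1}\big)\big],$$
where $\mathrm{He}_r$ is the Hermite polynomial. Part (a) follows from $\varphi(\zeta)\le C(1+|\zeta|)\Phi(\zeta)\bar\Phi(\zeta)$. Part (b) follows because $\zeta\sim\sqrt t$ for $t\ge T$.

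For (c), use the Hermite tensors: for any constant $b$,
$$\nabla^rf(z)=\sigma^{-r}\,\mathbb E\big[\mathrm{He}_r(G)\,(1_B(z+\sigma G)-b)\big].\tag{5}$$
Hölder's inequality with $b=0$ gives the first claim.

Next let $W$ be uniform in $B$, so that $W+\sigma G$ has density $f/\operatorname{vol}B$. The variable $-y(W)\ge0$ has density at most one and tail at most $e^{-u}$. For $z\in B$, write
$$y(z+\sigma G)=y(z)+t/2+\xi.$$
Gaussian and chi-squared tail bounds show that $\mathbb P(|\xi|>\ell\sqrt t/2)$ is negligible. So $f/\operatorname{vol}B$ gives negligible mass to the outer inactive region. When $\sqrt t\ge\ell/2$ it also gives negligible mass to the inner one. In these cases apply Cauchy–Schwarz to (5) with $b=0$. When $\sqrt t<\ell/2$, the inner region lies in $B$ and $1-f$ is negligible on it, so we take $b=1$.

Finally, for $t\le1$,
$$\frac{\int|f-1_B|}{\operatorname{vol}B}=2\,\mathbb P\big(y(W+\sigma G)>0\big)\le2\,\mathbb E\big[\sqrt t\,|G_1|+\sigma^2|G|^2/2\big]\le4\sqrt t.\qquad\square$$

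### A.2 Regular Points

**Lemma 2.** *The points at which two active centers form a far pair occupy a negligible fraction of space.*

*Proof.* Put $s=\varepsilon n/100$. Let $x$ be uniform in a period cell and $x'=x+\sqrt{s/n}\,G$. Modulo periods, $x'$ is uniform and independent of $G$.

We first discard two negligible events. On average at most $\lambda e^{3\theta}$ centers have $y_i(x')\le3\theta$, and each has $y_i(x)>2s$ with probability at most $e^{-cs}$. So we may assume that none does. By (4) and Stirling's formula, $h(x)=\sum_ie^{-y_i(x)}$ has mean $O(\lambda\sqrt n)$. So we may assume $h(x)\le e^\theta$.

A far pair with $y_i(x),y_j(x)\le2s$ has $|z_i+z_j|^2\le2n(1-\varepsilon)+16s$. Gaussian integration gives
$$\frac{\mathbb E[e^{-y_i(x')-y_j(x')}\mid x]}{e^{-y_i(x)-y_j(x)}}\le\Big(1+\frac{2s}n\Big)^{-n/2}e^{s|z_i+z_j|^2/(2n)}\le e^{-\varepsilon s+9s^2/n}\le e^{-\varepsilon s/2}.$$
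By Markov's inequality, some such pair is active at $x'$ with probability at most $e^{6\theta}h(x)^2e^{-\varepsilon s/2}\le e^{8\theta-\sqrt n/200}$. $\square$

Call $x$ *regular* at time $t$ if the following hold:

- $N\le\ell^2$, and no two active centers form a far pair;
- the sum of $g(z_i)$ over inactive centers is negligible, and for $t\ge T$ so is the sum of $f_i$ over them.

As the threshold in the second condition we take the square root of the negligible mean given by (4) and Lemma 1(c). Markov's inequality and Lemma 2 show that $\langle e^{-N}1_{\rm irregular}\rangle$ is negligible.

Every integrand below is bounded by $n^{O(1)}e^{-N}(1+N+\sum_ig(z_i))^{O(1)}$. For each fixed $s$, Hölder's inequality and Lemma 1(c) give
$$\Big\langle e^{-N}\Big(\sum_ig(z_i)\Big)^s\Big\rangle\le\Big\langle e^{-N}N^{s-1}\sum_ig(z_i)^sf_i^{1-s}\Big\rangle\le n^{O(1)}.$$
By Cauchy–Schwarz, irregular points contribute negligibly. At regular points, so do terms that involve a derivative at an inactive center. Thus we always differentiate the full averages, and then estimate the result using only regular points and active centers.

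For $t\ge T$, every $f_i$ is negligible at a regular point. There $\Psi=e^{-N}$ up to a negligible error.

### A.3 Pair Operators

Let $\nabla_i$ differentiate only the factor belonging to center $i$. For $e=\{i,j\}$ put $\mathcal D_e=\nabla_i\cdot\nabla_j/n$.

Let $\Theta$ be $\Psi$, or a sum of terms $\mathcal D_{e_1}\cdots\mathcal D_{e_m}\Psi$ with bounded coefficients that are constant in $x,t$ and invariant under periods. These sums converge with all derivatives, by Gaussian decay. Each factor solves the heat equation, so $\dot\Theta=\frac1{2n}\sum_i\nabla_i\cdot\nabla_i\,\Theta$. The full Laplacian $(\sum_i\nabla_i)\cdot(\sum_i\nabla_i)\Theta$ has average zero. Hence
$$\frac d{dt}\langle\Theta\rangle=-\Big\langle\sum_e\mathcal D_e\Theta\Big\rangle.\tag{6}$$
For weights $w_e$ depending only on $q_e$, define
$$F_r[w]=\Big\langle\sum_ew_e\mathcal D_e^r\Psi\Big\rangle,\qquad X_r[w]=\Big\langle\sum_e\sum_{e'\ne e}w_e\mathcal D_{e'}\mathcal D_e^r\Psi\Big\rangle.$$
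Then (6) reads
$$\dot F_r[w]=-F_{r+1}[w]-X_r[w].\tag{7}$$
We write $F_r$ and $X_r$ when $w$ is the indicator of neutral pairs.

Put $a_i=\sqrt\tau\,|f_i'|/(1-f_i)$. By Lemma 1(a), the sum of the $a_i$ over active centers is $\lesssim1$ at regular points. Let $e_1,\dots,e_m$ be active pairs, with $m\le4$ and repetitions allowed, and let $\mathcal V$ be their union. We claim that
$$|\mathcal D_{e_1}\cdots\mathcal D_{e_m}\Psi|\lesssim\tau^{-m}\,p_{e_1}\cdots p_{e_m}\,\Psi\prod_{v\in\mathcal V}a_v.\tag{8}$$
Indeed, $\nabla^rf$ is a sum over partial pairings of its $r$ indices. A term with $b$ pairs has coefficient $f^{(r-b)}$, an identity matrix for each pair, and a factor $z$ for each unpaired index. After contraction, the pairings join the $e_j$ into chains and cycles. A chain consisting of one $e$ contributes $\kappa_e$. A chain or cycle of length $b\ge2$ contributes $O(n^{1-b})=O(n^{-b/2})$. Lemma 1(a) bounds the coefficients, which proves (8).

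Using only regular points and active centers, define the nonnegative quantities
$$\mu=\Big\langle\Psi\sum_{\rm neutral}p_e^2a_ia_j\Big\rangle,\qquad K=\frac1\tau\Big\langle\Psi\sum_{\rm close}q_ea_ia_j\Big\rangle.$$
For an active pair, $\mathcal D_e\Psi=\tau^{-1}\kappa_ea_ia_j\Psi$. So (6) gives
$$-\frac d{dt}\langle\Psi\rangle=F_1+(1+o(1))K.\tag{9}$$

Suppose $e$ is neutral. Then $p_e^2p_{e'}$ is at most $2\varepsilon p_e^2$ if $e'$ is neutral, and at most $8\varepsilon^2q_{e'}$ if $e'$ is close. Summing out the remaining centers gives
$$\Big\langle\Psi\sum p_e^2p_{e'}\prod_{v\in\mathcal V}a_v\Big\rangle\lesssim\varepsilon(\mu+\tau K).\tag{10}$$
Here the sum is over neutral $e$, arbitrary $e'$, and possibly one further pair.

Finally, put $\tilde\nabla=\nabla/\sqrt n$, $A=\tilde\nabla N$ and $H=\tilde\nabla^2N$. With $|H|$ the Hilbert–Schmidt norm, let
$$\alpha=\langle e^{-N}|A|^2\rangle,\qquad\eta=\langle e^{-N}|H|^2\rangle,\qquad S=\frac1n+\int_T^{4\theta}\alpha+\int_{t_0}^{2T}K.$$
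Both integrals in $S$ increase the uncovered fraction. We shall show that neutral pairs decrease it by at most $\tilde O(\sqrt\varepsilon\,S)$.

### A.4 Large Times

**Lemma 3.** *For $t\ge T$ we have $\mu\lesssim\eta+1/n$ and $F_4\ge-\tilde O(n^{-2})$. Moreover,*
$$\int_{T+1}^{4\theta}\eta\lesssim S,\qquad\int_{T+1}^{4\theta}|X_r|\lesssim\varepsilon^{r-1/2}S\quad(r=1,2,3),\qquad\int_\theta^{4\theta}|F_1|\lesssim S.$$

*Proof.* **The Hessian.** The heat equation for $N$ and integration by parts give
$$\frac d{dt}\langle e^{-N}\rangle=-\frac\alpha2,\qquad\dot\alpha=-\Big\langle e^{-N}\Big(|H|^2-2A\cdot HA+\tfrac12|A|^4\Big)\Big\rangle.\tag{11}$$
At regular points $|A|\lesssim1$, so $\dot\alpha\le-\eta/2+\tilde O(\alpha)$. Integrating from a time in $[T,T+1]$ at which $\alpha\le S$ gives the bound on $\int\eta$.

Let $u_i=z_i/\sqrt n$, $M=\sum_if_iu_iu_i^\top$ and $h^2=|H|^2+1/n$. We have
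$$H=\sum_if_i''u_iu_i^\top+\frac1n\Big(\sum_if_i'\Big)I.$$
The last term has norm $\lesssim n^{-1/2}$, and $f_i''\ge f_i/2$. Since $|M|^2=\sum_{i,j}f_if_j(u_i\cdot u_j)^2$, we obtain
$$\|M\|_{\rm op}\le|M|\lesssim h,\qquad\sum_ep_e^2f_if_j\lesssim h^2.\tag{12}$$
As $a_i\sim f_i$, this proves $\mu\lesssim\eta+1/n$.

**A single pair.** The chain expansion used for (8), together with Lemma 1(b), gives
$$\mathcal D_e^r(f_if_j)=\big[(1+o(1))\kappa_e^r+O(p_e^{r-2}/n)\big]f_if_j\qquad(r\le4),\tag{13}$$
$$\tilde\nabla\mathcal D_e^r(f_if_j)=\big[O(p_e^r)\,u_i+O(p_e^r)\,u_j\big]f_if_j\qquad(r\le3).\tag{14}$$
In (14), a chain of length $b\ge0$ starting at the free index contributes $n^{-b}u_i$ or $n^{-b}u_j$. For $r=4$, the bracket in (13) is at least $\kappa_e^4/2-C\kappa_e^2/n-C/n^2\ge-C'/n^2$. This bounds $F_4$.

**Cross terms.** Let $Y=\sum_ew_e\mathcal D_e^r(f_if_j)$. Then
$$X_r[w]=\Big\langle e^{-N}\Big(\tfrac12|A|^2Y-A\cdot\tilde\nabla Y\Big)\Big\rangle.\tag{15}$$
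The first term collects the $e'$ disjoint from $e$, and the second those sharing one center with $e$. The extra terms on the right repeat a center, so they carry an additional negligible factor $f_i$. By (14),
$$\tilde\nabla Y=\sum_if_ib_iu_i,\qquad|b_i|\lesssim\sum_{j\ne i}|w_{ij}|\,p_{ij}^rf_j.\tag{16}$$

Take $w$ to be the indicator of neutral pairs. Then $|Y|\lesssim\varepsilon^r$. By (12) and Cauchy–Schwarz,
$$|\tilde\nabla Y|^2\le\|M\|_{\rm op}\sum_if_ib_i^2\lesssim\varepsilon^{2r-2}\,h\min(h^2,\varepsilon^2)\lesssim\varepsilon^{2r-2}\big(\varepsilon|H|^2+n^{-3/2}\big).$$
In the last step we bound $h\min(h^2,\varepsilon^2)$ by $h^3$ if $|H|^2\le1/n$, and by $\varepsilon h^2$ otherwise. Now (15) gives
$$|X_r|\lesssim\varepsilon^{r-1/2}\big(\alpha+\eta+n^{-5/4}\big).$$
Since $\theta n^{-5/4}\lesssim1/n$, integration gives the second integral bound.

**Decay of close pairs.** Take $w_e=1/q_e$ on close pairs and zero elsewhere, and put $Z=F_1[w]$. Then $0\le Z\le2K/\varepsilon$ and $Z\lesssim1$. By (13), $F_2[w]=(1+o(1))K$.

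Let $\beta=\sum_{\rm close}q_ef_if_j$. For $r=1$ we have $|Y|\lesssim1$, and (16) gives $|b_i|\lesssim1$ and $\sum_if_i|b_i|\lesssim\min(1,\beta/\varepsilon)$. Expand the square, dropping its negligible diagonal, and separate close from neutral pairs:
$$|\tilde\nabla Y|^2\lesssim\beta+\varepsilon\Big(\sum_if_i|b_i|\Big)^2\lesssim\beta.$$
Thus $|X_1[w]|\lesssim\alpha+\sqrt{\alpha K}$, and (7) yields
$$\dot Z\le-K/2+\tilde O(\alpha)\le-\varepsilon Z/4+\tilde O(\alpha).$$
Because $\varepsilon\theta=\ell^2$, the second inequality gives $Z(\theta)\lesssim S$. The first then gives $\int_\theta^{4\theta}K\lesssim S$.

For $t\ge T$ we have $\langle\sum_e\mathcal D_e\Psi\rangle=\alpha/2$, again because the diagonal is negligible. So $F_1=\alpha/2-(1+o(1))K$, which proves the last bound. $\square$

### A.5 Small Times

**Lemma 4.** *For $t\in[t_0,2T]$,*
$$\mathcal R(t):=\int_t^{4\theta}\big(|X_1|+u|X_2|+u^2|X_3|+u^2(F_4)_-\big)\,du\lesssim\frac{\sqrt\varepsilon\,S}{\tau(t)}.$$

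*Proof.* By Lemma 3, the interval $[T+1,4\theta]$ contributes $\lesssim\sqrt\varepsilon\,S+\theta^3n^{-2}\lesssim\sqrt\varepsilon\,S$. Lemma 3 and averaging also give a time $t_1\in[T+1,2T]$ with
$$\mu(t_1)+K(t_1)+\varepsilon^{-1/2}|X_1(t_1)|\lesssim S.$$
It remains to treat the interval $[t,t_1]$, for $t\le t_1$. We use repeatedly that $\tau$ is nondecreasing and that $\int_{t_0}^{2T}du/\tau\lesssim1$.

First we bound $\mu$. Let $P=F_1[w]$, with $w_e=q_e$ on neutral pairs and zero elsewhere. Active pairs satisfy $|q_e\kappa_e|\le p_e^2\le4q_e\kappa_e+4/n$. Hence $\tau|P|\le\mu\lesssim\tau|P|+1/n$. By (6), (8) and (10), $|\dot P|\lesssim\varepsilon\tau^{-2}(\mu+\tau K)$. Integrating from $t_1$,
$$\mu(t)\lesssim S+\varepsilon\int_t^{t_1}\Big(\frac\mu\tau+K\Big)\lesssim S+\varepsilon\sup_{[t_0,t_1]}\mu.$$
The supremum is finite, so $\mu\lesssim S$ on $[t_0,t_1]$.

On this interval $u\lesssim\tau(u)$. Therefore (8) and (10) give
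$$u|X_2|+u^2|X_3|+u^2|F_4|\lesssim\varepsilon\tau^{-2}(S+\tau K).$$
The integral of the right side over $[t,t_1]$ is $\lesssim\varepsilon S/\tau(t)$.

Finally, split $X_1=X^{\rm n}+X^{\rm c}$ according to whether $e'$ is neutral or not. By (8), $|X^{\rm c}|\lesssim\varepsilon K/\tau$, whose integral is $\lesssim\varepsilon S/\tau(t)$. This bound and the choice of $t_1$ also give $|X^{\rm n}(t_1)|\lesssim\sqrt\varepsilon\,S$. Apply (6), (8) and (10) once more, using $2p_ep_{e'}\le p_e^2+p_{e'}^2$:
$$|\dot X^{\rm n}|\lesssim\varepsilon\tau^{-3}(S+\tau K).$$
Hence $|X^{\rm n}(u)|\lesssim\sqrt\varepsilon\,S+\varepsilon S/\tau(u)^2$. Integration over $[t,t_1]$ completes the proof. $\square$

### A.6 Extrapolation

Integrating (7) three times backward from $4\theta$ gives
$$F_1(t)=\Pi(t)+\int_t^{4\theta}\Big[X_1+(u-t)X_2+\frac{(u-t)^2}2(X_3+F_4)\Big]du,$$
where $\Pi$ is a polynomial of degree at most two. For $t\le2T$ and $s\in[\theta,5\theta/4]$, apply the third difference
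$$\phi\mapsto\phi(t)-3\phi(t+s)+3\phi(t+2s)-\phi(t+3s).$$
It annihilates $\Pi$. It is nonnegative on $t\mapsto(u-t)_+^2$, whose second derivative is nonincreasing, so the positive part of $F_4$ may be dropped. We obtain
$$F_1(t)\ge3F_1(t+s)-3F_1(t+2s)+F_1(t+3s)-8\mathcal R(t).$$
Average over $s$. Lemmas 3 and 4 give $(F_1(t))_-\lesssim S/\theta+\sqrt\varepsilon\,S/\tau(t)$, and therefore
$$\int_{t_0}^{2T}(F_1)_-\lesssim\sqrt\varepsilon\,S.$$

Jensen's inequality gives $\langle e^{-N}\rangle\ge e^{-\lambda}$ at all times. With (11), this shows
$$\langle\Psi_T\rangle\ge e^{-\lambda}+\frac12\int_T^{4\theta}\alpha,\qquad\langle\Psi_{2T}\rangle\ge e^{-\lambda}.$$
Integrate (9) over $[t_0,T]$ and over $[t_0,2T]$, and average the two results:
$$\langle\Psi_{t_0}\rangle-e^{-\lambda}\ge\frac14\Big(S-\frac1n\Big)-\tilde O(\sqrt\varepsilon)\,S\ge-\tilde O(n^{-9/8}).$$
The last step uses $S\ge1/n$. By (4) and Lemma 1(d), $|U-\langle\Psi_{t_0}\rangle|\le4\lambda n^{-2}$. Since $9/8>10/9$, Theorem 1 follows. $\square$

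## Appendix B. Proof of Theorem 2

**The lower bound.** Let $X$ be uniform on $[0,1]^n$ and let $C$ have $k$ points. Replacing $C$ by $C+\mathbb Z^n$ cannot increase the risk. Balls of radius $r$ around this set have density $\lambda=kV_nr^n$. Integrating in $r^2$,
$$(kV_n)^{2/n}\mathcal E(C)\ge\frac2n\int_0^\infty U(\lambda)\,\lambda^{2/n-1}\,d\lambda.$$
With $e^{-\lambda}$ in place of $U$, the right side equals $\Gamma(1+2/n)$. The union bound, Theorem 1 and $U\ge0$ give
$$e^{-\lambda}-U\le\min\big(\lambda^2,\ n^{-10/9},\ e^{-\lambda}\big).$$
Use these three bounds on $(0,1/n)$, $[1/n,n]$ and $(n,\infty)$ respectively. The deficit is $O(n^{-19/9}\log n)=o(n^{-2.1})$. This proves the bound for every $k$. With (1) and (2), it gives the bounds on $Q_n$.

**The simplex constant.** The solid angle computation below is the classical one for Rogers' bound [17]. We include it because we need its error term.

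Let $\Delta$ be the probability simplex in $\mathbb R^{n+1}$, which has volume $\sqrt{n+1}/n!$. A uniform point of $\Delta$ has $\mathbb E|x|^2=2/(n+2)$ and $\mathbb E\max_ix_i=\frac1{n+1}\sum_{j\le n+1}1/j$. Its mean squared distance to the nearest vertex is therefore
$$1-2\,\mathbb E\max_ix_i+\mathbb E|x|^2=1-\frac{2(\log n+\gamma-1)}n+O\Big(\frac{\log n}{n^2}\Big).$$
The edge vectors at a vertex have Gram matrix $I+\mathbf1\mathbf1^\top$, so
$$\omega=\pi^{-n/2}\sqrt{n+1}\int_{\mathbb R_+^n}e^{-|v|^2-(\sum_iv_i)^2}dv.$$
Write $v=sW$, with $W$ uniform on the probability simplex in $\mathbb R^n$, and integrate in $s$:
$$\frac{(n+1)\omega}{\operatorname{vol}\Delta}=\frac{n+1}{V_n}\,\mathbb E\,(1+|W|^2)^{-n/2}.$$
The variable $|W|^2$ has mean $2/(n+1)$ and variance $\frac{4(n-1)}{(n+1)^2(n+2)(n+3)}$. The function $(1+x)^{-n/2}$ has second derivative $O(n^2)$ on $x\ge0$. By Taylor's formula, the expectation is $e^{-1}+O(1/n)$. Substituting in (3),
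$$\log(V_n^{2/n}Q_n^{\rm simp})=-\frac{2\gamma}n-\frac{2\log^2n}{n^2}+O\Big(\frac{\log n}{n^2}\Big).$$
Since $\log\Gamma(1+2/n)=-2\gamma/n+\pi^2/(3n^2)+O(n^{-3})$, the strict inequality follows. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Partial Coverings of the Sphere

We use two results from [12].

*Product inequality* ([12, Lemma 4.1]; see also [13, 11]). Let $u_1,\dots,u_m$ be unit vectors. Let $\phi_i\ge0$ be bounded and log-concave, with $\int\phi_i\varphi>0$ and $\int z\phi_i(z)\varphi(z)\,dz=0$. Then $\mathbb E\prod_i\phi_i(u_i\cdot G)\ge\prod_i\int\phi_i\varphi$.

*Centered factors* ([12, Lemma 5.2 and Proposition 5.3]). Put $r(s)=\varphi(s)/\Phi(s)$. The map $s\mapsto b=s+r(s)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. The function $e^{r(s)z}1_{z\le b}$ is centered in the above sense. Its Gaussian integral is $e^{h(b)}$, where $h(b)=\log\Phi(s)+r(s)^2/2$. Moreover $h<0$, $h'(b)=r(s)$ and $h(0+)=-\infty$.

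Following the tilting argument of [12], we deduce that
$$\mathbb P(u_i\cdot G\le t_i\ \forall i)\ge\exp\Big(-(1+o(1))\sum_i\bar\Phi(t_i)\Big)\quad\text{as }\min_it_i\to\infty,\tag{17}$$
uniformly in $m$ and in the $u_i$. Let $v$ maximize $J(v)=\sum_ih(t_i+u_i\cdot v)-|v|^2/2$, and put $b_i=t_i+u_i\cdot v$. Stationarity gives $v=\sum_ih'(b_i)u_i$. The product inequality and a Gaussian shift then give
$$e^{\sum_ih(b_i)}\le\mathbb E\big[e^{v\cdot G}1\{u_i\cdot G\le b_i\ \forall i\}\big]=e^{|v|^2/2}\,\mathbb P(u_i\cdot G\le t_i\ \forall i).$$
So the logarithm of the probability is at least $J(v)\ge J(0)=\sum_ih(t_i)$. Finally, $h(b)\ge\log\Phi(s)\sim-\bar\Phi(b)$ as $b\to\infty$, which proves (17).

**Lemma 5.** *Consider finitely many caps $\{Y:Y\cdot c_i\ge h_i\}$ of the unit sphere in $\mathbb R^n$, with $|c_i|=1$. Suppose the $h_i$ lie in a fixed compact subset of $(0,1)$, and the normalized measures of the caps sum to $\lambda=O(1)$. Then the uncovered fraction is at least $e^{-\lambda}-o(1)$, uniformly over such families.*

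*Proof.* Put $\beta=n^{-2/5}$. Write a uniform point as $Y=W\cos\beta+W'\sin\beta$, where $W$ is uniform and $W'$ is a uniform unit vector in $W^\perp$. Given $W$, cap $i$ is the event $\sqrt n\,W'\cdot u_i\ge t_i$, for a unit vector $u_i\in W^\perp$ and
$$t_i=\frac{\sqrt n\,(h_i-W\cdot c_i\cos\beta)}{\sin\beta\,\sqrt{1-(W\cdot c_i)^2}}.$$
Given that $Y$ lies in cap $i$, we have $Y\cdot c_i=h_i+O_P(1/n)$. The pair $(W,Y)$ is exchangeable, so $W\cdot c_i=h_i\cos\beta+O_P(n^{-9/10})$. Hence
$$t_i=(1+o_P(1))\,n^{1/10}\,h_i/\sqrt{1-h_i^2}.$$
We may therefore discard the caps with $t_i\notin[n^{1/11},n^{1/9}]$, at a total cost $o(1)$ in probability.

Each remaining cap has conditional probability $(1+o(1))\bar\Phi(t_i)$. Write $W'=G/|G|$, with $G$ standard Gaussian in $W^\perp$. With probability $1-o(1)$ we have $|G|\ge\sqrt n(1-n^{-1/3})$, and $\bar\Phi(t_i(1-n^{-1/3}))\sim\bar\Phi(t_i)$. Apply (17) with these reduced thresholds, and then Jensen's inequality in $W$. $\square$

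### C.2 The Gaussian Risk

Put $\varrho=|X|$, $L=\log(2\pi nD(1-D))-2\delta$ and $V=(1-D)/2$. The variable $\xi=\sqrt{1-D}\,(\varrho-\sqrt n)$ converges in law to $N(0,V)$. For a codebook $C$, define $\Sigma$ by
$$\min_{c\in C}|X-c|^2=D(\varrho^2+L+2\Sigma),\qquad\text{so that}\quad\mathcal E(C)=D(n+L+2\,\mathbb E\Sigma).$$
We must show that the optimal value of $\mathbb E\Sigma$ tends to $-\gamma+\psi(V/D)/2$.

**One codeword.** A cap of angle $\vartheta$, bounded above by a constant less than $\pi/2$, has measure
$$\Omega\sim\frac{\sin^{n-1}\vartheta}{\sqrt{2\pi n}\,\cos\vartheta}.$$
For all $\vartheta\le\pi/2$ we also have $\Omega\ge cn^{-1/2}\sin^{n-1}\vartheta$.

Fix $\varrho$ and a codeword of norm $a=\sqrt{n(1-D)}+v$. The directions of $X$ within squared distance $r^2=D(\varrho^2+L+2s)$ of it form a cap, possibly empty, whose angle satisfies
$$r^2=\varrho^2\sin^2\vartheta+(a-\varrho\cos\vartheta)^2,\qquad\cos\vartheta=\frac{\varrho^2-r^2+a^2}{2a\varrho}.\tag{18}$$
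For bounded $s,\xi,v$ this gives $\cos\vartheta=\sqrt{1-D}+O(L/n)$, and then
$$\sin^2\vartheta=D\Big(1+\frac{L+2s-(v-\xi)^2/D+o(1)}n\Big).$$
Consequently
$$k\Omega=e^{s-(v-\xi)^2/(2D)}+o(1).\tag{19}$$
By (18), $\cos\vartheta$ is convex in $a$, with minimum at $v=\xi+o(1)$. The caps therefore shrink as $v$ moves away, and (19) holds uniformly in all $v$, for bounded $s$ and $\xi$.

**Lower bound.** Take any sequence of codebooks. Along a subsequence, the empirical laws of $v$ converge vaguely to a measure $\nu$ of mass at most one. Put $g(\xi)=\int e^{-(v-\xi)^2/(2D)}d\nu(v)$.

Apply Lemma 5, given $\varrho$, to the codewords with $|v-\xi|\le b$. Use (19) and the union bound for the others, and let $b\to\infty$. This gives
$$\liminf\mathbb P(\Sigma>s)\ge\mathbb E\exp(-e^sg(\xi)),\qquad\xi\sim N(0,V).$$

To pass to expectations we control the lower tail. On the event $|\varrho^2-n|\le n^{2/3}$, the inequality $\sin^2\vartheta\le r^2/\varrho^2$ and the union bound give $\mathbb P(\Sigma\le s\mid\varrho)=O(e^{s/2})$ for $s\le0$. The complementary event contributes $o(1)$ to $\mathbb E\Sigma_-$, because $\Sigma\ge-(\varrho^2+L)/2$. Fatou's lemma now yields
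$$\liminf\mathbb E\Sigma\ge-\gamma-\mathbb E\log g(\xi).\tag{20}$$

Let $V_*=\max(V,D)$ and $g_*(\xi)=\sqrt{D/V_*}\,e^{-\xi^2/(2V_*)}$. This is the function $g$ for $\nu=N(0,V_*-D)$. For every $v$,
$$\mathbb E\frac{e^{-(v-\xi)^2/(2D)}}{g_*(\xi)}=\begin{cases}1&\text{if }V\ge D,\\ e^{-v^2(D-V)/(2D^2)}&\text{if }V<D.\end{cases}$$
So $\mathbb E[g/g_*]\le1$. Jensen's inequality gives $\mathbb E\log g\le\mathbb E\log g_*=-\psi(V/D)/2$, which proves the lower bound.

If all codewords have the same norm, then $\nu$ is a point mass or zero, and $-2\,\mathbb E\log g\ge V/D$. With (20), this gives the claim in Section 5.

**Upper bound.** Draw independent codewords with uniform directions and norms $|\sqrt{n(1-D)}+v|$, where $v\sim N(0,V_*-D)$. Then $\mathbb P(\Sigma>s\mid X)=(1-\mathbb E_v\Omega)^k$. By (19),
$$\mathbb P(\Sigma>s)\to\mathbb E\exp(-e^sg_*(\xi)).$$
This limit law has mean $-\gamma+\psi(V/D)/2$. It remains to bound $\Sigma_+$ in $L^2$.

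Among the codewords with $|v|\le1$, take the one at the smallest angle to $X$. Except with probability $e^{-ck}$, it exists and its angle is at most $\pi/2$. The exceptional event contributes $o(1)$, because the moments of $\Sigma$ are polynomial in $n$.

If $\sin^2\vartheta=D(1+(L+u)/n)$ with $u\ge0$, the lower bound on $\Omega$ gives $k\Omega\ge cu$. Hence the chosen angle is at most an angle of this form with $u=Y$, where $Y\ge0$ has uniformly exponential tails. Distance increases with the angle, so (18) gives
$$2D\Sigma\le D\Big(\frac{\varrho^2}n-1\Big)L+\frac{D\varrho^2}nY+\Big(1+|\xi|+O\Big(\frac{\varrho(L+Y)}n\Big)\Big)^2.$$
The right side is bounded in $L^2$, which completes the proof. $\square$

## References

[1] E. Agrell and B. Allen. On the best lattice quantizers. *IEEE Trans. Inf. Theory*, 2023.

[2] M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. *J. Stat. Phys.*, 1998.

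[3] J. Bucklew and G. Wise. Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inf. Theory*, 1982.

[4] J. H. Conway and N. J. A. Sloane. A lower bound on the average error of vector quantizers. *IEEE Trans. Inf. Theory*, 1985. See also [10, Chapter 2].

[5] H. S. M. Coxeter, L. Few and C. A. Rogers. Covering space with equal spheres. *Mathematika*, 1959.

[6] L. Fejes Tóth. Sur la représentation d'une population infinie par un nombre fini d'éléments. *Acta Math. Acad. Sci. Hungar.*, 1959.

[7] Y. Gou and C. Long. The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858, 2026.

[8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[9] V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2012.

[10] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, third edition. Springer, 1999.

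[11] E. Milman, S. Nakamura and H. Tsuji. Centered Gaussian forward–reverse Brascamp–Lieb theorem, as cited in [12], 2026.

[12] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

[13] S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

[14] O. Ordentlich. The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding. Preprint, 2025.

[15] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[16] L. Pronzato and A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772, 2026.

[17] C. A. Rogers. The packing of equal spheres. *Proc. London Math. Soc.*, 1958.

[18] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 1962.

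[19] M. Talagrand. *Mean Field Models for Spin Glasses*, Volume II. Springer, 2011.

[20] S. Torquato and F. H. Stillinger. New conjectural lower bounds on the optimal density of sphere packings. *Experimental Math.*, 2006.

[21] E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory*, 1999.

[22] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 1982.

[23] Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. *IEEE Trans. Inf. Theory*, 1997.
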